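\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assum}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ball}{\mathrm{B}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{center}
{\large\bf Riemannian Fixed Point Optimization in Polynomial Time on Products of Low-Dimensional Hyperbolic Spaces and Matrix Cones}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
This paper studies the minimization of a geodesically convex function over the fixed point set of a quasinonexpansive mapping. The manifold is a product of arbitrarily many Poincar\'e balls and cones of positive definite matrices, and both the function and the mapping may couple the factors. For factors of bounded dimension, we give a deterministic algorithm that reaches objective error $\epsilon$ and fixed point residual $\delta$ in time polynomial in the number of factors, the initial distance, and $\log(1/(\epsilon\delta))$. It uses exact oracles and real arithmetic. The algorithm also runs in polynomial time on a single real, complex, or quaternionic hyperbolic space of any dimension. It works by learning the vector field that points to a solution, on which subgradients and evaluations of the mapping impose linear inequalities. The same idea yields the coordinatewise regret bound of AdaGrad, under fixed point constraints, on products of Poincar\'e balls of any dimensions. The constant depends only on the radius of the comparison set in each factor. Finally, we show that bounds on curvature and diameter alone do not allow this: on suitable Hadamard manifolds of large dimension, every algorithm has regret at least of order $n^{3/4}$ while the AdaGrad bound is of order $n^{1/2}$.

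\medskip
\noindent{\bf Keywords:} adaptive learning rate, ellipsoid method, fixed point, geodesic convexity, Hadamard manifold, quasinonexpansive mapping\\
{\bf Mathematics Subject Classification:} 47H09, 65K05, 90C15, 90C25, 90C60

\section{Introduction}\label{sec:1}

Many Riemannian optimization problems are posed on a product of many small curved factors. The word embeddings in \cite{BG} use $82{,}115$ Poincar\'e balls of dimension five, and a diffusion tensor image has one $3\times3$ positive definite matrix per voxel \cite{WDS}. Iiduka and Sakai \cite{IS} proposed describing complicated constraints on such products as fixed point sets of quasinonexpansive mappings. After $n$ stochastic subgradient steps, their algorithm has mean squared residual $\mathcal O(n^{-\eta})$ and objective error $\mathcal O(n^{-(1-\eta)})$, where $\eta\in[1/2,1)$. It requires one mapping per factor. Following B\'ecigneul and Ganea \cite{BG}, it also uses only one adaptive step-size per factor.

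In Euclidean space, the geometry of an algorithm can be adapted much further. The ellipsoid method adapts a full matrix. With exact oracles, it solves convex problems \cite{GLS} and fixed point problems \cite{HKS} in time polynomial in the dimension and the number of accurate digits. AdaGrad \cite{DHS} adapts one step-size per coordinate and has a regret bound that reflects the sparsity of the gradients. Both analyses rely on the fact that a subgradient gives a linear inequality for the unknown solution $y$. On a manifold, the inequality involves $\langle u,\exp_x^{-1}(y)\rangle$, which is in general neither convex nor concave in $y$.

Criscitiello, Mart\'inez-Rubio, and Boumal \cite{CMB} posed the existence of a Riemannian counterpart of the ellipsoid method as an open problem. They solved the case of constant curvature, up to logarithmic factors, by using charts in which geodesics are straight. By Beltrami's theorem, such charts do not exist otherwise, not even on a product of two hyperbolic planes. Rusciano's method \cite{Rus} uses few subgradients, but it needs centerpoints, and no efficient way of computing them is given. Interior-point methods \cite{HNW} need an explicit barrier; see \cite{CNW} for obstructions. For adaptivity, \cite[Section 3.1]{BG} identifies holonomy as an obstacle to coordinatewise step-sizes inside a curved factor. Such step-sizes have been used in \cite{KJM,Lez}, but we know of no published regret bound of the AdaGrad form for them. Ordinary gradient descent in a nonlinear chart can have linear regret \cite{Bar}.

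The methodological contribution of this paper is a change of the unknown. We search for the {\em vector field} $V_y(x)=\exp_x^{-1}(y)$ in a linear space of vector fields. Subgradients and values of a quasinonexpansive mapping give linear inequalities for $V_y$, so Euclidean algorithms can be used to learn it. A candidate field need not correspond to any point of the manifold. We therefore give a procedure that either finds an approximate zero of the candidate, which becomes the next query, or separates the candidate from the true field (Lemma \ref{lem:search}). On a product, $V_y$ splits over the factors even when the problem does not. The dimension of the required space is thus nearly linear in the number of factors.

The main theoretical contribution is a polynomial-time algorithm for convex optimization over fixed point sets on products of Poincar\'e balls and matrix cones of bounded dimension (Theorem \ref{thm:poly} and Corollary \ref{cor:poly}). We assume neither continuity of the mapping nor an interior point or error bound for its fixed point set. The theorem also covers complex and quaternionic hyperbolic spaces of any dimension. To our knowledge, the results on these manifolds are new even without constraints. For products, the power of $\log(1/\epsilon)$ grows with the factor dimension and exceeds the first power requested in \cite{CMB}. We do not settle the problem of \cite{CMB} for general manifolds.

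The second theoretical contribution concerns adaptivity. On bounded regions of Poincar\'e balls of any dimensions, the coordinatewise AdaGrad bound is attainable for adversarial gradients and coupled fixed point constraints (Theorem \ref{thm:ada}). Under bounds on curvature and diameter alone, which are the geometric hypotheses of \cite{BG,IS}, no algorithm attains it with a constant independent of the dimension (Theorem \ref{thm:lower}).

Several ingredients have precedents. Playing a fixed point of a learned mapping is the reduction of Gordon, Greenwald, and Marks \cite{GGM}. The alternative between finding such a point and separating the mapping is the semi-separation idea of \cite{DFFPS}. Extracting a certificate from an unsuccessful ellipsoid run is classical \cite{GLS}, and localization to small balls appears in \cite{CMB}. Our lower bound uses the principle that a learner who rarely moves has large regret \cite{CYLK}.

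\section{Mathematical Preliminaries}\label{sec:2}

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for Riemannian norms, and we set $\sgn0:=1$.

\subsection{Hadamard manifolds}

Let $M$ be an Hadamard manifold with distance $\dd$, closed balls $\Ball(o,\rho)$, and sectional curvature at least $-4$. We write $\log_xy:=\exp_x^{-1}(y)$ and let $\varphi_{x\to z}$ be the parallel transport along the geodesic from $x$ to $z$. The field $x\mapsto\log_xy$ is the negative gradient of $\dd(\cdot,y)^2/2$. The Hessian comparison theorem \cite{Sak} gives
\begin{align}\label{hess}
\mathrm{Id}\preceq\operatorname{Hess}\tfrac12\dd(\cdot,y)^2\preceq(1+2\dd(\cdot,y))\,\mathrm{Id}.
\end{align}

The {\em Poincar\'e ball} is $\{x\in\mathbb R^m\colon|x|<1\}$ with the metric $|dx|^2/(1-|x|^2)^2$. Here $\log_xy=(1-|x|^2)\operatorname{artanh}(|v|)v/|v|$, where $v$ is the M\"obius sum of $-x$ and $y$. Since $\operatorname{artanh}(s)/s=\int_0^1(1-t^2s^2)^{-1}dt$, this formula becomes
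\begin{align}\label{poinc}
\begin{split}
\log_xy&=(1-|x|^2)\,\Phi(x,y)\left\{(1-|x|^2)y-(1+|y|^2-2x^\top y)x\right\},\\
\Phi(x,y)&:=\int_0^1\frac{dt}{(1-t^2)(1-2x^\top y+|x|^2|y|^2)+t^2(1-|x|^2)(1-|y|^2)}.
\end{split}
\end{align}

A {\em matrix cone} is the set of real positive definite matrices of a given size with the metric $\operatorname{tr}(x^{-1}dx\,x^{-1}dx)$. Matrices of size one give the real line. Simultaneous diagonalization shows that
\begin{align}\label{cone}
\log_xy=\int_0^\infty x(y+sx)^{-1}(y-x)\frac{ds}{1+s}.
\end{align}
Both spaces are homogeneous. They and their products have curvature in $[-4,0]$.

\subsection{Convexity and quasinonexpansivity}

A subgradient $g$ of a geodesically convex function $f$ at $x$ satisfies
\begin{align}\label{subg}
\langle-g,\log_xy\rangle\geq f(x)-f(y)\quad(y\in M).
\end{align}
A mapping $T\colon M\to M$ is {\em quasinonexpansive} if $\dd(T(x),y)\leq\dd(x,y)$ for all $x\in M$ and all $y\in\mathrm{Fix}(T)$. Nonpositive curvature gives $\|\log_xT(x)-\log_xy\|\leq\dd(T(x),y)$. Squaring, we obtain
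\begin{align}\label{quasi}
\langle\log_xT(x),\log_xy\rangle\geq\tfrac12\dd(x,T(x))^2\quad(y\in\mathrm{Fix}(T)).
\end{align}

\subsection{The Euclidean ellipsoid method}

\begin{prop}[\cite{BN,GLS}]\label{prop:ell}
Let $N\geq2$.
\begin{enumerate}
\item[{\em(i)}] Given an ellipsoid in $\mathbb R^N$ and a half-space whose boundary passes through its center, $\mathcal O(N^2)$ operations produce an ellipsoid that contains their intersection and has at most $e^{-1/(2(N+1))}$ times the original volume.
\item[{\em(ii)}] Let a closed convex set $\mathcal P\subset\{|w|\leq R\}$ contain a ball of radius $r$, and let a convex function $q$ on $\mathbb R^N$ vary by at most $\Lambda$ on $\mathcal P$. Then $\mathcal O(N^2\log(2+R\Lambda/(r\theta)))$ such steps find $w\in\mathcal P$ with $q(w)\leq\min_{\mathcal P}q+\theta$. Each step uses one separation query for $\mathcal P$ and at most one value and subgradient of $q$.
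\end{enumerate}
\end{prop}

\section{Optimization over a Coupled Fixed Point Set}\label{sec:3}

\begin{problem}\label{problem}
Let $x_0\in M$, $D\geq1$, and $B,\epsilon,\delta>0$ be given. Assume that
\begin{enumerate}
\item[{\em(A1)}] $T\colon M\to M$ is quasinonexpansive and $X:=\mathrm{Fix}(T)\neq\emptyset$;
\item[{\em(A2)}] $f\colon M\to\mathbb R$ is convex, its minimum $f_\star$ over $X$ is attained at some $x_\star\in\Ball(x_0,D)$, and its subgradients on $\Ball(x_0,2D+1)$ have norm at most $B$.
\end{enumerate}
Find an {\em $(\epsilon,\delta)$-solution}, that is, a point $x\in M$ with
\begin{align*}
f(x)\leq f_\star+\epsilon\quad\text{and}\quad\dd(x,T(x))\leq\delta.
\end{align*}
\end{problem}

As in \cite{IS}, feasibility is measured by the residual. Unlike in \cite{IS}, $T$ need not act factor by factor when $M=M^1\times\cdots\times M^I$.

\begin{example}[Constraints between factors]
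The sets $\{x\colon\dd(x^i,x^k)\leq r_{ik}\}$ are convex in a product of copies of a Poincar\'e ball. If they intersect, the composition of their metric projections is a nonexpansive mapping whose fixed point set is their intersection.
\end{example}

\begin{example}[Unconstrained problems and fixed point problems]
The identity mapping $T$ gives unconstrained convex minimization, such as total variation denoising of diffusion tensor images \cite{WDS}. The choice $f=0$ gives the problem of finding an approximate fixed point.
\end{example}

We count operations under the following conditions.
\begin{enumerate}
\item[(C1)] An oracle returns $T(x)$.
\item[(C2)] An oracle returns $f(x)$ and a subgradient of $f$ at $x$.
\item[(C3)] Real arithmetic and elementary functions are exact. Exponential and logarithmic mappings, parallel transports, and isometries moving a point of a homogeneous factor to its origin are elementary operations.
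\end{enumerate}
The geometric operations in (C3) have closed forms on the spaces in Examples \ref{ex:prod} and \ref{ex:rank}. Subsection \ref{sub:ada} replaces (C2) by adversarial or stochastic gradients.

\section{Riemannian Vector Field Algorithms}\label{sec:4}

\subsection{Finding a zero or a cut}

A {\em cut} is a linear functional $\ell$ on vector fields that depends on their values at one or two points and is bounded by twice the largest norm of those values. Algorithm \ref{alg:search} makes no regularity assumption on the field $W$.

\begin{algorithm}[H]
\caption{$\mathrm{Search}(W,o,\zeta,\tau)$, where $\zeta\geq1$ and $\tau>0$}\label{alg:search}
\begin{algorithmic}[1]
\STATE $z\gets o$
\WHILE{$\|W(z)\|>\tau$}
\STATE $z':=\exp_z(W(z)/\zeta)$
\IF{$\|W(z')\|>(1-1/(2\zeta))\|W(z)\|$}
\STATE $e:=\varphi_{z'\to z}W(z')/\|W(z')\|$
\RETURN the cut $\ell(U):=\langle e,U(z)-\varphi_{z'\to z}U(z')\rangle$
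\ENDIF
\STATE $z\gets z'$
\ENDWHILE
\RETURN the point $z$
\end{algorithmic}
\end{algorithm}

All proofs are given in the Supplementary Material.

\begin{lemma}\label{lem:search}
Algorithm \ref{alg:search} stops after $\mathcal O(\zeta\log(2+\|W(o)\|/\tau))$ iterations and evaluates $W$ only on $\Ball(o,2\|W(o)\|)$. If it returns a cut $\ell$, then
\begin{align*}
\ell(V)\geq\ell(W)+\frac{\tau}{2\zeta}
\end{align*}
for every smooth field $V$ on that ball such that $-\nabla V$ is self-adjoint with spectrum in $[1,\zeta]$.
\end{lemma}

\subsection{The ellipsoid algorithm}

\begin{assum}\label{assum}
There are $\rho\in(0,1]$ and $\zeta\geq2D+3$ such that every $\eta\in(0,1)$ admits $N\geq2$ and $R\geq1$ with the following property. For each $o\in M$, we can evaluate linear mappings $\Psi(x)\colon\mathbb R^N\to T_xM$ $(x\in\Ball(o,\rho))$ of norm at most one. For each $y\in\Ball(o,D)$, there are a smooth field $V_y$ on $\Ball(o,\rho)$ and $w_y\in\mathbb R^N$ such that, on this ball,
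\begin{enumerate}
\item[{\em(A3)}] $V_y(x)=c(x)\log_xy$ with $1\leq c(x)\leq\zeta$;
\item[{\em(A4)}] $-\nabla V_y$ is self-adjoint with spectrum in $[1,\zeta]$;
\item[{\em(A5)}] $|w_y|\leq R$ and $\|V_y(x)-\Psi(x)w_y\|\leq\eta$.
\end{enumerate}
\end{assum}

This assumption concerns only $M$ and $D$. The following examples are verified in the Supplementary Material.

\begin{example}[Products]\label{ex:prod}
Let $M$ be a product of $I$ Poincar\'e balls and matrix cones, each of dimension at most a fixed number $m$. Take $V_y(x):=\log_xy$, and let $\Psi$ parametrize polynomial fields in each factor separately. Then Assumption \ref{assum} holds with $\rho=1/25$, $\zeta=2D+3$,
\begin{align*}
N=\mathcal O(Ik^m),\quad\log R=\mathcal O(k),\quad\text{where }k=\mathcal O(D+\log(I/\eta)).
\end{align*}
The implied constants depend only on $m$.
\end{example}

\begin{example}[Hyperbolic spaces]\label{ex:rank}
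Let $M$ be the hyperbolic space of dimension $m$ over $\mathbb R$, $\mathbb C$, or the quaternions, with maximal curvature $-1$ (or $-4$ for a complex or quaternionic line). Take $V_y$ proportional to $-\operatorname{grad}\cosh^2\dd(\cdot,y)$. Then Assumption \ref{assum} holds for every $\eta$ with $\rho=1$, $\zeta=110(D+2)$, $N=\mathcal O(m^2)$, and $R=\mathcal O(D)$.
\end{example}

Algorithm \ref{alg:ell} uses Assumption \ref{assum} with the parameters
\begin{align*}
&\gamma:=\min\left\{\frac\delta2,\frac\epsilon B,\rho\right\},\quad\sigma:=\frac\gamma{4\zeta},\quad\eta:=\frac\sigma4,\\
&J:=\left\lfloor2N(N+1)\log\frac{8(R+2)}\sigma\right\rfloor+1,\quad P:=\left\lfloor\frac{64\zeta^3D^2}{\rho^2}\right\rfloor+1.
\end{align*}
To {\em query} $z$ means to call the oracles at $z$, obtaining a subgradient $g$, and to set
\begin{align*}
u(z):=\begin{cases}
\log_zT(z)/\dd(z,T(z))&\text{if }\dd(z,T(z))>\delta,\\
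-g/\max\{B,\|g\|\}&\text{otherwise.}
\end{cases}
\end{align*}

\begin{algorithm}[H]
\caption{Riemannian vector field ellipsoid algorithm}\label{alg:ell}
\begin{algorithmic}[1]
\STATE $o\gets x_0$
\FOR{$P$ phases}
\STATE take $\Psi$ at $o$; $\mathcal E\gets\{|v|\leq R+2\}$; $\mathcal P\gets\{|v|\leq R+1\}$
\FOR{$J$ steps}
\STATE let $w$ be the center of $\mathcal E$ and $W:=\Psi w$
\IF{$\|W(o)\|>\rho/2$}
\STATE update $\mathcal E$ with $\{v\colon\langle W(o),\Psi(o)v\rangle\leq\|W(o)\|^2\}$
\ELSE
\STATE run $\mathrm{Search}(W,o,\zeta,\gamma/2)$ to get a cut $\ell$ or a point $z$
\STATE in the latter case, query $z$ and set $\ell(U):=\langle u(z),U(z)\rangle$
\STATE update $\mathcal E$ with $\{v\colon\ell(\Psi v)\geq\ell(W)\}$
\STATE $\mathcal P\gets\mathcal P\cap\{v\colon\ell(\Psi v)\geq\ell(W)+\sigma/4\}$
\ENDIF
\ENDFOR
\STATE find $\hat p\in\Psi(o)\mathcal P$ minimizing $\|\hat p\|^2$ within $(\rho^2/(128R))^2$\label{line:min}
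\STATE $o\gets\exp_o(\rho\hat p/(8\zeta^2\|\hat p\|))$
\ENDFOR
\RETURN a point of least $f$ among the queried points with residual at most $\delta$
\end{algorithmic}
\end{algorithm}

Step \ref{line:min} uses Proposition \ref{prop:ell}(ii) with the step budget for inner radius $\sigma/8$. It calls neither $f$ nor $T$. If it finds no nonzero $\hat p$, or if an update of $\mathcal E$ has zero normal, the algorithm goes directly to its last line.

\subsection{The adaptive algorithm}\label{sub:alg}

Now let $M$ be a product of $I$ Poincar\'e balls of arbitrary dimensions. We use $i$ for factors and $j$ for scalar coordinates. Given $r\geq1$ and $D_j\in(0,1]$, put $D_{\min}:=\min_jD_j$ and
\begin{align*}
Y:=\left\{y\in X\colon\dd(0,y^i)\leq r\text{ for all }i,\ |y_j|\leq D_j\text{ for all }j\right\}.
\end{align*}
On the ball $\Ball(0,2r+2)$ in the factor containing coordinate $j$, define the kernel
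\begin{align*}
k_j(x,x'):=\left(1+\frac{x_jx'_j}{D_j^2}\right)\frac{\exp(-\left||x|^2-|x'|^2\right|)}{1-\xi(x)^\top\xi(x')},\quad\xi(x):=\frac{2x}{1+|x|^2}.
\end{align*}
Kernels of the form $1/(1-\xi^\top\xi')$ were used to learn ridge functions in \cite{SSS}. Let $\mathcal H_j$ be the reproducing kernel Hilbert space of $k_j$. We regard its elements as functions on the product that depend on one factor. An element $w=(w_j)\in\bigoplus_j\mathcal H_j$ is identified with the field $W=(W^i)$ whose coordinates are the $w_j$.

\begin{lemma}\label{lem:ker}
There are $c_1$ and $\lambda$, depending only on $r$, such that $k_j(x,x)\leq c_1(1+x_j^2/D_j^2)$ and, for every $y\in Y$, the function $v_j(x):=(\log_xy)_j$ satisfies
\begin{align*}
\|v_j\|_{\mathcal H_j}\leq c_1D_j,\qquad-\sgn(x_j)v_j(x)\geq D_j\ \text{ whenever }|x_j|>\lambda D_j.
\end{align*}
\end{lemma}

For positive weights $s=(s_j)$, let $\|w\|_s^2:=\sum_j(s_j/D_j)\|w_j\|_{\mathcal H_j}^2$. Let $\Pi$ shrink each $w_j$ radially to norm at most $c_1D_j$. Put
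\begin{align*}
\zeta:=6r+5,\quad\tau:=\min\left\{\frac{\delta}{4\sqrt I},\frac{D_{\min}}{2\sqrt n}\right\},\quad\sigma:=\frac\tau{2\zeta}.
\end{align*}
The following tests are applied in order. The first one that fails supplies a cut.
\begin{enumerate}
\item[(a)] $\|W^i(0)\|\leq r+1$ for all $i$. Otherwise, $\ell(U):=-\langle W^i(0),U^i(0)\rangle/\|W^i(0)\|$.
\item[(b)] $\mathrm{Search}(W^i,0,\zeta,\tau)$ returns a point $z^i$ for all $i$. Otherwise, take its cut.
\item[(c)] $z:=(z^i)$ satisfies $|z_j|\leq\lambda D_j$ for all $j$. Otherwise, $\ell(U):=-\sgn(z_j)U_j(z)$.
\item[(d)] $\dd(z,T(z))\leq\delta$. Otherwise, $\ell(U):=\langle\log_zT(z),U(z)\rangle/\dd(z,T(z))$.
\end{enumerate}

\begin{algorithm}[H]
\caption{Riemannian vector field AdaGrad, with parameter $a>0$}\label{alg:ada}
\begin{algorithmic}[1]
\STATE $w\gets0$; $s_j\gets a$ for all $j$
\FOR{$t=1,\ldots,n$}
\WHILE{one of (a)--(d) fails, with cut $\ell$}
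\STATE project $w$ in $\|\cdot\|_s$ onto $\{U\colon\ell(U)\geq\ell(W)+\sigma\}$; $w\gets\Pi(w)$
\ENDWHILE
\STATE output $x_t:=z$; receive $G_t\in T_{x_t}M$ and put $G_{t,j}:=\langle G_t,\partial/\partial x_j\rangle$
\STATE $s_j\gets(s_j^2+G_{t,j}^2)^{1/2}$ and $w_j\gets w_j-(D_jG_{t,j}/s_j)k_j(x_t,\cdot)$ for all $j$
\STATE $w\gets\Pi(w)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analyses}\label{sec:5}

\subsection{Polynomial-time convex optimization}

\begin{theorem}\label{thm:poly}
Suppose that Assumptions (A1)--(A5) and Conditions (C1)--(C3) hold. Then Algorithm \ref{alg:ell} returns an $(\epsilon,\delta)$-solution of Problem \ref{problem} after at most
\begin{align*}
PJ=\mathcal O\left(\frac{\zeta^3D^2}{\rho^2}N^2\log\frac{2R\zeta}\gamma\right)
\end{align*}
queries. The number of other operations, including evaluations of $\Psi$, is polynomial in $\dim M$, $N$, $\zeta$, $1/\rho$, and $\log(2R/\gamma)$.
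\end{theorem}

Substituting Examples \ref{ex:prod} and \ref{ex:rank} gives the main result.

\begin{corollary}\label{cor:poly}
Suppose that (A1), (A2), and (C1)--(C3) hold, and put $L:=\log(2+1/\delta+B/\epsilon)$.
\begin{enumerate}
\item[{\em(i)}] Fix $m$. On a product of $I$ Poincar\'e balls and matrix cones of dimensions at most $m$, an $(\epsilon,\delta)$-solution is found with
\begin{align*}
\mathcal O\left(D^5I^2(D+L+\log I)^{2m+1}\right)
\end{align*}
queries and a number of operations polynomial in $I$, $D$, and $L$.
\item[{\em(ii)}] On a real, complex, or quaternionic hyperbolic space of dimension $m$, an $(\epsilon,\delta)$-solution is found with $\mathcal O(D^5m^4(L+\log D))$ queries and a number of operations polynomial in $m$, $D$, and $L$.
\end{enumerate}
\end{corollary}

We have not optimized the exponents. The dependence on $D$ cannot be made polylogarithmic, even on the hyperbolic plane \cite{CB}. Conversely, deterministic methods whose bounds do not involve the dimension need a number of queries that is polynomial in $1/\epsilon$ \cite{Cri,Wu}.

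\subsection{Coordinatewise adaptivity}\label{sub:ada}

\begin{theorem}\label{thm:ada}
Let $M$ be a product of Poincar\'e balls. Suppose that (A1), (C1), and (C3) hold and that $Y\neq\emptyset$. For arbitrary vectors $G_t$, each chosen after $x_t$, Algorithm \ref{alg:ada} satisfies
\begin{align*}
\dd(x_t,T(x_t))\leq\delta,\quad|x_{t,j}|\leq\lambda D_j,\quad\dd(0,x_t^i)\leq2r+2
\end{align*}
for all $t$, $j$, and $i$, and
\begin{align}\label{regret}
\sup_{y\in Y}\sum_{t=1}^n\langle-G_t,\log_{x_t}y\rangle\leq c\sum_jD_j\Big(a^2+\sum_{t=1}^nG_{t,j}^2\Big)^{1/2},
\end{align}
where $c$ depends only on $r$. For fixed $r$, the running time is polynomial in $n$, $\dim M$, $1/\delta$, $1/D_{\min}$, and $\max_{t,j}|G_{t,j}|/a$.
\end{theorem}

By \eqref{subg}, inequality \eqref{regret} bounds the regret for convex losses with subgradients $G_t$. Taking expectations and using Jensen's inequality gives the following.

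\begin{corollary}
In Theorem \ref{thm:ada}, suppose that $G_t$ has conditional mean $g(x_t)$ given the past and that $\mathbb E[G_{t,j}^2]\leq B_j^2$. Let $\hat x$ be drawn uniformly from $x_1,\ldots,x_n$. Then $\dd(\hat x,T(\hat x))\leq\delta$ and, for all $y\in Y$,
\begin{align*}
\mathbb E\left[\langle-g(\hat x),\log_{\hat x}y\rangle\right]\leq\frac c{\sqrt n}\sum_jD_j\left(B_j^2+\frac{a^2}n\right)^{1/2}.
\end{align*}
If $g$ selects subgradients of a convex function $f$ and $x_\star\in Y$, the same bound holds for $\mathbb E[f(\hat x)]-f_\star$.
\end{corollary}

With one step-size per factor, the corresponding bound contains $\sum_i(\sum_{j\in i}D_j^2)^{1/2}(\sum_{j\in i}B_j^2)^{1/2}$ in place of $\sum_jD_jB_j$. The latter is never larger. It is smaller by the square root of the factor dimension when the widths are equal and each factor has one active coordinate.

\section{A Limit to Adaptivity}\label{sec:6}

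The constant in \eqref{regret} depends only on the radius of a factor. The next theorem shows that curvature bounds are not the reason for this.

\begin{theorem}\label{thm:lower}
For each $\lambda\geq2$, there are $c,C>0$ with the following property. For every perfect square $n\geq1$, there exist an Hadamard manifold with curvature in $[-2,0)$, global coordinates $(x_j)$ with origin $0$, numbers $D_j>0$, and a compact convex set $X\subset\{|x_j|\leq D_j\text{ for all }j\}$ of diameter at most $4$ such that the following hold on
\begin{align*}
\Omega:=\{x\colon\dd(0,x)\leq\lambda,\ |x_j|\leq\lambda D_j\text{ for all }j\}\supset X.
\end{align*}
\begin{enumerate}
\item[{\em(i)}] The Riemannian and coordinate norms agree within a factor of two, and $|(\log_xy)_j|\leq CD_j$ for $x\in\Omega$ and $y\in X$.
\item[{\em(ii)}] However the points $x_1,\ldots,x_n\in\Omega$ are selected, each $G_t$ can be chosen as a function of $x_1,\ldots,x_t$ so that
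\begin{align*}
\sum_jD_j\Big(\sum_{t=1}^nG_{t,j}^2\Big)^{1/2}\leq3\sqrt n\quad\text{and}\quad\max_{y\in X}\sum_{t=1}^n\langle-G_t,\log_{x_t}y\rangle\geq cn^{3/4}-2.
\end{align*}
\end{enumerate}
\end{theorem}

The theorem applies to randomized algorithms that know the manifold and $X$ and have unlimited computing power. The dimension grows with $n$, so bounds with dimension-dependent constants are not excluded.

\section{Conclusion}

Learning the field that points to a solution makes subgradient and fixed point inequalities linear. This gave a polynomial-time algorithm, in the real-number oracle model, on products of Poincar\'e balls and matrix cones of bounded dimension and on single hyperbolic spaces of any dimension. It also gave the coordinatewise AdaGrad bound on products of Poincar\'e balls, a bound that fails under curvature and diameter hypotheses alone. We did not obtain polynomial time for a matrix cone of growing size or for products of several high-dimensional balls. The algorithms have not been tested numerically.

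\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{Supplementary Material}

\section*{Proofs of Lemma \ref{lem:search} and Theorem \ref{thm:poly}}

{\em Proof of Lemma \ref{lem:search}:}
Each accepted step multiplies $\|W(z)\|$ by at most $1-1/(2\zeta)$, which gives the iteration bound. The total length of all steps, including the last trial step, is at most
\begin{align*}
\frac{\|W(o)\|}\zeta\sum_{k\geq0}\left(1-\frac1{2\zeta}\right)^k=2\|W(o)\|.
\end{align*}

Suppose that a cut is returned. Integrating $\nabla V$ along the geodesic from $z$ to $z'$ gives $\varphi_{z'\to z}V(z')-V(z)=-SW(z)/\zeta$. Here $S$ is an average of parallel transports of $-\nabla V$, so it is self-adjoint with spectrum in $[1,\zeta]$. Hence $\|W(z)-SW(z)/\zeta\|\leq(1-1/\zeta)\|W(z)\|$, and
\begin{align*}
\ell(V)=\langle e,SW(z)/\zeta\rangle\geq\langle e,W(z)\rangle-(1-1/\zeta)\|W(z)\|.
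\end{align*}
On the other hand,
\begin{align*}
\ell(W)=\langle e,W(z)\rangle-\|W(z')\|<\langle e,W(z)\rangle-(1-1/(2\zeta))\|W(z)\|.
\end{align*}
Subtracting and using $\|W(z)\|>\tau$ completes the proof.

\bigskip\noindent
{\em Proof of Theorem \ref{thm:poly}:}
If some queried point is an $(\epsilon,\delta)$-solution, so is the output. Suppose that no queried point is one, and put $y:=x_\star$. We show that a phase starting at $o\in\Ball(y,D)$ does not stop early and decreases $\dd(o,y)^2$ by at least $\rho^2/(64\zeta^3)$. By induction, $P$ phases then give a contradiction.

{\em Step 1: All cuts are valid.}
Search is called only when $\|W(o)\|\leq\rho/2$, so it stays in $\Ball(o,\rho)\subset\Ball(x_0,2D+1)$. If it returns a cut, Lemma \ref{lem:search} and (A4) give
\begin{align}\label{margin}
\ell(V_y)\geq\ell(W)+\sigma.
\end{align}
Suppose that it returns a point $z$. If $\dd(z,T(z))>\delta$, then \eqref{quasi} gives $\langle u(z),\log_zy\rangle\geq\delta/2$. Otherwise $f(z)>f_\star+\epsilon$, and \eqref{subg} gives $\langle u(z),\log_zy\rangle\geq\epsilon/B$. By (A3), $\ell(V_y)\geq\gamma$ in both cases. Since $\ell(W)\leq\|W(z)\|\leq\gamma/2$, inequality \eqref{margin} holds again.

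From (A5) and $\eta=\sigma/4$, every cut satisfies
\begin{align}\label{margin2}
\ell(\Psi w_y)\geq\ell(W)+\sigma/2.
\end{align}
The functional $v\mapsto\ell(\Psi v)$ has norm at most two, and it is nonzero by \eqref{margin2}. Thus $\mathcal P$ contains the ball of radius $\sigma/8$ about $w_y$. The other type of update of $\mathcal E$ also has nonzero normal, since its linear functional takes the value $\|W(o)\|^2>0$ at $w$.

{\em Step 2: The set $\Psi(o)\mathcal P$ is far from zero.}
Suppose that, after the $J$ steps, some $v\in\mathcal P$ satisfies $\|\Psi(o)v\|\leq\rho/4$. Let $|v'-v|\leq\sigma/8$. Then $|v'|\leq R+2$, $\|\Psi(o)v'\|\leq\rho/2$, and $\ell(\Psi v')\geq\ell(W)$ for every cut of the phase and its field $W$. So $v'$ lies in the initial ellipsoid and in every half-space used to update it. The final ellipsoid therefore contains a ball of radius $\sigma/8$. Proposition \ref{prop:ell}(i) gives
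\begin{align*}
(\sigma/8)^N\leq(R+2)^Ne^{-J/(2(N+1))},
\end{align*}
contrary to the choice of $J$. Hence the point $p$ of least norm in the compact convex set $\Psi(o)\mathcal P$ satisfies $\|p\|>\rho/4$.

{\em Step 3: The center approaches $y$.}
By Step 1 and Proposition \ref{prop:ell}(ii), the point $\hat p$ is found, and it is nonzero by Step 2. We have $\langle p,q\rangle\geq\|p\|^2$ for all $q\in\Psi(o)\mathcal P$. It follows that $\|\hat p-p\|^2\leq\|\hat p\|^2-\|p\|^2$, so $\|\hat p-p\|\leq\rho^2/(128R)$. The unit vector $\hat e:=\hat p/\|\hat p\|$ is then within $2\|\hat p-p\|/\|p\|\leq\rho/(16R)$ of $p/\|p\|$. Taking $q=\Psi(o)w_y$, and using $\|q\|\leq R$ and $\eta\leq\rho/16$, we obtain
\begin{align*}
\langle\hat e,V_y(o)\rangle\geq\frac\rho4-\frac\rho{16}-\frac\rho{16}=\frac\rho8.
\end{align*}
By (A3), $\langle\hat e,\log_oy\rangle\geq\rho/(8\zeta)$. For $t=\rho/(8\zeta^2)\leq1$, inequality \eqref{hess} and $\zeta\geq2D+3$ now give
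\begin{align*}
\dd(\exp_o(t\hat e),y)^2\leq\dd(o,y)^2-\frac{2t\rho}{8\zeta}+\zeta t^2=\dd(o,y)^2-\frac{\rho^2}{64\zeta^3}.
\end{align*}
This proves correctness.

Each phase makes at most $J$ queries and $J$ calls to Search, and it runs one minimization over a ball intersected with at most $J$ explicit half-spaces. Lemma \ref{lem:search} and Proposition \ref{prop:ell} give the operation count.

\section*{Verification of Examples \ref{ex:prod} and \ref{ex:rank}}

{\em Example \ref{ex:prod}:}
Conditions (A3) and (A4) follow from \eqref{hess}. To prove (A5), move each $o^i$ by an isometry to the origin of its ball or the identity of its cone. On a cone, use Frobenius-orthonormal coordinates for $x-\mathrm{Id}$. In both cases, $\Ball(o^i,1/25)$ lies within coordinate distance $1/20$ of $o^i$. There, the Riemannian norm is at most twice the coordinate norm.

We claim that $x\mapsto\log_xy^i$ extends holomorphically to the complex coordinate ball of radius $1/10$, with a bound $\Lambda=e^{\mathcal O(D)}$. For a Poincar\'e ball, replace $|x|^2$ by $x^\top x$ in \eqref{poinc}. Both $1-2x^\top y+(x^\top x)|y|^2$ and $1-x^\top x$ have real part at least $1/2$. Hence
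\begin{align*}
|\Phi|\leq\frac2{1-|y|^2}\leq2\cosh^2D.
\end{align*}
For a cone, the eigenvalues of $y$ lie in $[e^{-D},e^D]$, and the Hermitian part of $y+sx$ is at least $(e^{-D}+s/2)\mathrm{Id}$. So $(y+sx)^{-1}$ has operator norm at most $(e^{-D}+s/2)^{-1}$, and \eqref{cone} converges uniformly with the claimed bound.

By the Cauchy estimates, the Taylor polynomial of degree $k$ has error at most $\Lambda2^{-k}$ on the real ball of radius $1/20$. Its coefficients are real and at most $\Lambda(10\sqrt m)^k$ in absolute value. The total Riemannian error over all factors is at most $2\sqrt I\Lambda2^{-k}$. This is at most $\eta$ for some $k=\mathcal O(D+\log(I/\eta))$, which we take to be at least $D+\log I$.

Let the columns of $\Psi$ be the monomial coordinate fields of degree at most $k$ in the individual factors, divided by $2\sqrt N$. Their number is $N\leq Im(k+1)^m$, and $\Psi(x)$ has norm at most one. We may take $R=2N\Lambda(10\sqrt m)^k$, so $\log R=\mathcal O(k)$.

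\bigskip\noindent
{\em Example \ref{ex:rank}:}
Write $d:=\dd(x,y)$ and $d_0:=\dd(o,y)$, and set
\begin{align*}
V_y:=-\frac{e^2(D+2)}{2\cosh^2d_0}\operatorname{grad}\cosh^2d.
\end{align*}
On $\Ball(o,1)$, the ratio $\cosh^2d/\cosh^2d_0$ lies in $[e^{-2},e^2]$. We have
\begin{align*}
-\operatorname{grad}\cosh^2d=2\cosh^2d\,\frac{\tanh d}d\log_xy,\qquad\frac1{D+2}\leq\frac1{1+d}\leq\frac{\tanh d}d\leq1.
\end{align*}
This gives (A3). The eigenvalues of $\operatorname{Hess}d$ are among $0$, $\coth d$, and $2\coth2d$. Those of $\operatorname{Hess}\cosh^2d$ are therefore among $2\cosh2d$ and $2\cosh^2d$, and they lie in $[2\cosh^2d,4\cosh^2d]$. Since $2e^4<110$, (A4) follows.

In the projective model, a point is represented by a vector $x$ with $x^*Hx=-1$, where $H:=\operatorname{diag}(-1,1,\ldots,1)$. The distance satisfies
\begin{align*}
\cosh^2d=|x^*Hy|^2=\operatorname{Re}\operatorname{tr}(xx^*\,Hyy^*H).
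\end{align*}
Move $o$ to the first coordinate axis, so that $|y|^2=\cosh2d_0$. Then $V_y$ is exactly a linear combination of the gradients of the $\mathcal O(m^2)$ real entries of $xx^*$, with coefficient vector of norm $\mathcal O(D)$. The differential of $x\mapsto xx^*$ on $\Ball(o,1)$ is bounded in the Frobenius norm by an absolute constant. Dividing the gradients by this constant gives $\Psi$ and (A5).

\section*{Proofs of Lemma \ref{lem:ker} and Theorem \ref{thm:ada}}

In this section, $c$ denotes positive constants that depend only on $r$.

\medskip\noindent
{\em Proof of Lemma \ref{lem:ker}:}
We work in one factor. Put $q:=\tanh(2r+2)$, $u:=|x|^2\in[0,q^2]$, and $\xi:=\xi(x)$. Let $\mathcal K$ be the space with kernel $e^{-|u-u'|}/(1-\xi^\top\xi')$. The diagonal of this kernel is at most $c$, which proves the bound on $k_j(x,x)$.

The kernel $e^{-|u-u'|}$ generates the Sobolev space $H^1$ on $[0,q^2]$. The function $(\xi^\top y)^l$ has norm $|y|^l$ for the kernel $1/(1-\xi^\top\xi')$. Consequently,
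\begin{align}\label{prodnorm}
\left\|h(u)(\xi^\top y)^l\right\|_{\mathcal K}\leq c\left(\sup|h|+\sup|h'|\right)|y|^l.
\end{align}
Since $2x^\top y=(1+u)\xi^\top y$, expanding \eqref{poinc} in a geometric series gives
\begin{align*}
\Phi&=\int_0^1\sum_{l\geq0}\frac{\beta_t(u)^l}{\alpha_t(u)}(\xi^\top y)^l\,dt,\qquad\beta_t(u):=\frac{(1-t^2)(1+u)}{\alpha_t(u)},\\
\alpha_t(u)&:=(1-t^2)(1+u|y|^2)+t^2(1-u)(1-|y|^2).
\end{align*}
Here $\alpha_t\geq(1-q^2)^2$, so $1/\alpha_t$, $\beta_t$, and their derivatives in $u$ are bounded by $c$. Moreover,
\begin{align*}
\beta_t(u)|y|\leq\frac{(1+u)|y|}{1+u|y|^2}\leq\frac{2|y|}{1+|y|^2}\leq\tanh2r<1.
\end{align*}
By \eqref{prodnorm}, the $l$th term has norm at most $c(l+1)(\tanh2r)^l$. The same holds after multiplication by $(1-u)^2$ or by $(1-u)(1+|y|^2-(1+u)\xi^\top y)$. Thus \eqref{poinc} has the form
\begin{align*}
v_j(x)=A_1(x)y_j-A_2(x)x_j,\qquad\|A_1\|_{\mathcal K},\ \|A_2\|_{\mathcal K}\leq c.
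\end{align*}
For $F_1,F_2\in\mathcal K$, the function $F_1+(x_j/D_j)F_2$ has squared $\mathcal H_j$-norm at most $\|F_1\|_{\mathcal K}^2+\|F_2\|_{\mathcal K}^2$. Hence $\|v_j\|_{\mathcal H_j}\leq cD_j$.

Finally, $|A_1|\leq c$. We also have $A_2\geq1/c$, because $\Phi\geq1/5$ and $1+|y|^2-2x^\top y\geq(1-|y|)^2$. So $-\sgn(x_j)v_j(x)\geq|x_j|/c-cD_j$, which is at least $D_j$ if $|x_j|>\lambda D_j$ with $\lambda:=c(c+1)$.

\bigskip\noindent
{\em Proof of Theorem \ref{thm:ada}:}
Fix $y\in Y$, and let $v=(v_j)$ represent $V:=\log_{(\cdot)}y$. Once test (a) is passed, Search stays in $\Ball(0,2r+2)$ in each factor. There, $-\nabla V^i$ has spectrum in $[1,6r+5]$ by \eqref{hess}.

Every cut satisfies $\ell(V)\geq\ell(W)+\sigma$. Indeed:
\begin{itemize}
\item for (a), $\ell(V)\geq-r$ and $\ell(W)<-r-1$;
\item for (b), this is Lemma \ref{lem:search};
\item for (c), $\ell(V)\geq D_j$ by Lemma \ref{lem:ker}, and $\ell(W)\leq\tau\leq D_j/2$ because the Riemannian norm dominates the coordinate norm;
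\item for (d), $\ell(V)\geq\delta/2$ by \eqref{quasi}, and $\ell(W)\leq\sqrt I\tau\leq\delta/4$.
\end{itemize}
By Lemma \ref{lem:ker}, $\Pi$ is the metric projection onto a convex set containing $v$, for every choice of $s$. The same lemma and $s_j/D_j\geq a$ show that each cut has squared dual norm at most $c/(aD_{\min}^2)$. Each pass through the inner loop therefore decreases $\|w-v\|_s^2$ by at least $a\sigma^2D_{\min}^2/c$.

After an application of $\Pi$, we have $\|w-v\|_s^2\leq4c_1^2\sum_js_jD_j$, and this also holds initially. The number of passes in a round is thus at most $c\sum_js_j/(a\sigma^2D_{\min}^2)$. Each $w_j$ is a finite combination of kernel sections, to which a pass adds at most two. This proves the running time bound. The bounds on $x_t$ follow from the tests.

Let $w^t$ be the state when $x_t$ is output, and let $s^t$ be the weights after $G_t$ is received. For $t=n$, let $w^{n+1}$ be the final state. The projections after the gradient step do not increase $\|w-v\|_{s^t}$. Expanding the square for that step, and using the reproducing property and $k_j(x_t,x_t)\leq c$, gives
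\begin{align*}
\sum_jG_{t,j}\left(w_j^t(x_t)-v_j(x_t)\right)\leq\frac12\|w^t-v\|_{s^t}^2-\frac12\|w^{t+1}-v\|_{s^t}^2+c\sum_j\frac{D_jG_{t,j}^2}{s_j^t}.
\end{align*}
The weights are nondecreasing and $\|w_j^t-v_j\|_{\mathcal H_j}\leq2c_1D_j$. The differences of squares therefore sum to at most $2c_1^2\sum_jD_js_j^n$. Also, $\sum_tG_{t,j}^2/s_j^t\leq2s_j^n$. Finally, $|w_j^t(x_t)|\leq\tau\leq D_j/\sqrt n$, so the Cauchy--Schwarz inequality gives $\sum_t|G_{t,j}w_j^t(x_t)|\leq D_js_j^n$. Since $\langle-G_t,\log_{x_t}y\rangle=-\sum_jG_{t,j}v_j(x_t)$, these estimates prove \eqref{regret}.

\section*{Proof of Theorem \ref{thm:lower}}

We construct a thin neighborhood of a nearly flat hypersurface. Curvature across the hypersurface will encode arbitrary signs at the distinct points that the learner visits. Put $K:=\sqrt n$.

\medskip
{\em Step 1: A function encoding signs.}
Let $E:=\mathbb R^K$. By compactness, there is a finite family $\Theta$ of smooth, compactly supported functions $\theta\colon E\to[-1,1]$ with the following property. Given $K$ points of norm at most $\lambda$ with mutual distances at least $1/n$, and a sign for each, some $\theta\in\Theta$ takes those signs at those points. (Choose each function to be constant near the points for which it is selected.)

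Let $F$ be a Euclidean space with orthonormal basis $(e_\alpha)$. Label each $\alpha$ by some $\theta_\alpha\in\Theta$, using every label $H$ times, where $H$ is large. Choose smooth functions $\beta_1,\beta_2\colon\mathbb R\to[0,1]$ such that $\beta_1=1$ on $(-\infty,1/4]$, $\beta_1=0$ on $[1/2,\infty)$, and $\beta_2\neq0$ has compact support in $(0,1/(8\lambda))$. For $p=(p_E,p_F)\in E\oplus F$, put $p_\alpha:=p_F^\top e_\alpha$ and
\begin{align*}
\kappa(p):=\frac12\sum_\alpha\beta_1(|p_F-e_\alpha|)\,\beta_2(1-p_\alpha)\,\theta_\alpha\left(\frac{p_E}{1-p_\alpha}\right).
\end{align*}
The summands have disjoint compact supports. Thus $\kappa$ is smooth, $|\kappa|\leq1/2$, and its Lipschitz constant is bounded independently of $H$.

For $|p|,|y|\leq\lambda$, consider the equation
\begin{align}\label{jacobi}
h''=Qh,\qquad Q(s):=|y-p|^2\left\{1+\kappa((1-s)p+sy)\right\}\quad(0\leq s\leq1).
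\end{align}
Since $Q\geq0$, its solutions satisfy
\begin{align*}
h'(0)=A(p,y)h(1)-\bar A(p,y)h(0),
\end{align*}
where $A$ and $\bar A$ are positive and bounded in terms of $\lambda$. Moreover, $A=1/S(1)$, where $S$ solves \eqref{jacobi} with $S(0)=0$ and $S'(0)=1$.

We claim that there is $c_0=c_0(\lambda)>0$ such that the following holds for large $H$. If $p^1,\ldots,p^K$ have norm at most $\lambda$, their $E$-components are at mutual distances at least $1/n$, and $\varepsilon_k=\pm1$, then
\begin{align}\label{shatter}
\Big|\sum_{k=1}^K\varepsilon_kA(p^k,e_\alpha)\Big|\geq c_0K\quad\text{for some }\alpha.
\end{align}

Choose $\alpha$ and $\alpha'$ with $\theta_\alpha(p_E^k)=-\varepsilon_k$ and $\theta_{\alpha'}(p_E^k)=\varepsilon_k$ for all $k$. Suppose first that $p_\alpha^k=p_{\alpha'}^k=0$. On the segment from $p^k$ to $e_\alpha$, the summand indexed by $\alpha$ equals $-\varepsilon_k\beta_2(1-s)/2$, and the one indexed by $\alpha'$ vanishes. The analogous statement, with the opposite sign, holds on the segment to $e_{\alpha'}$. All other summands agree on the two segments. Therefore,
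\begin{align*}
Q_{\alpha'}(s)-Q_\alpha(s)=\varepsilon_k(1+|p^k|^2)\beta_2(1-s).
\end{align*}
If $Q_+\geq Q_-\geq0$, the corresponding solutions satisfy $S_+\geq S_-\geq s$ and $(S_+-S_-)''\geq(Q_+-Q_-)s$. So
\begin{align*}
S_+(1)-S_-(1)\geq\int_0^1s(1-s)(Q_+-Q_-)\,ds.
\end{align*}
As $S_\pm(1)$ are bounded in terms of $\lambda$, we obtain $\varepsilon_k\{A(p^k,e_\alpha)-A(p^k,e_{\alpha'})\}\geq4c_0$ for some $c_0(\lambda)>0$.

In general, among the $H$ copies of each label we can choose the index so that $\sum_k(p_\alpha^k)^2\leq K\lambda^2/H$, and likewise for $\alpha'$. The function $A$ is Lipschitz uniformly in $H$. For large $H$, the last inequality thus holds with $2c_0$ in place of $4c_0$. Summing over $k$ proves \eqref{shatter}. We now fix $H$.

\medskip
{\em Step 2: The manifold.}
For small $\nu>0$, let $g_\nu$ be the Klein metric of curvature $-\nu^2$ on $\{p\in E\oplus F\colon|p|<1/\nu\}$, normalized to be Euclidean at zero. It dominates the Euclidean metric and converges to it smoothly on compact sets as $\nu\to0$. Choose a smooth, compactly supported $\chi$ with $\chi(s)=s^2/2$ on $[-\lambda,\lambda]$ and $|\chi''|\leq1$. For small $\omega>0$, equip the product of this ball and $\mathbb R$ with the metric
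\begin{align*}
dz^2+e^{2\phi}g_\nu,\qquad\phi(p,z):=\log\cosh z+\omega^2\chi(z/\omega)\kappa(p).
\end{align*}
This manifold is complete and simply connected.

Outside the support of the perturbation, the metric is a warped product with curvature in $[-1,-\nu^2]$. On the support, $z=\mathcal O(\omega)$. There, $\phi$ and its first and second derivatives are $\mathcal O(\omega)$, except for $\phi_{zz}=1+\chi''\kappa+\mathcal O(\omega^2)$. By the Gauss, Codazzi, and Riccati equations for the level sets of $z$, each sectional curvature is within $\mathcal O(\omega)$ of a convex combination of $-\nu^2$ and $-(1+\chi''\kappa)\in[-3/2,-1/2]$. For fixed $\nu$ and small $\omega$, the curvature therefore lies in $[-2,0)$.

The hypersurface $\{z=0\}$ is complete and totally geodesic, hence convex. The distance to it is $|z|$, and the metric projection onto it is $(p,z)\mapsto(p,0)$. Define
\begin{align*}
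X_0:=[-K^{-1/2},K^{-1/2}]^K\times\{p_F\colon|p_F|\leq1\}.
\end{align*}
This set is convex for $g_\nu$. Let $X$ be the closed $\omega$-neighborhood of $X_0\times\{0\}$, which is convex and contains $X_0\times[-\omega,\omega]$. Take $D_j:=2K^{-1/2}$ for the coordinates of $E$, $D_j:=2$ for those of $F$, and $D_j:=\omega$ for $z$. For small $\nu$ and $\omega$, the stated inclusions, diameter bound, and norm comparison hold. Points of $\Omega$ satisfy $|p|\leq\lambda$ and $|z|\leq\lambda\omega$.

Since $|z|$ is convex, a geodesic $(p(s),z(s))$ between two points of $\Omega$ stays in $\{|z|\leq\lambda\omega\}$, and its speed is at most $2\lambda$. It satisfies
\begin{align*}
z''=\phi_ze^{2\phi}g_\nu(p',p'),\qquad\phi_z=(1+\kappa)z+\mathcal O(\omega^3).
\end{align*}
Thus $z$, $z'$, and $z''$ are $\mathcal O(\omega)$, and the $g_\nu$-acceleration of $p$ is $\mathcal O(\omega^2)$. Let $\omega\to0$ and then $\nu\to0$. Then $p$ converges in $C^1$ to a straight segment, and $z/\omega$ converges in $C^1$ to the solution of \eqref{jacobi} with the given endpoint values. The convergence is uniform in the endpoints. Consequently, uniformly on $\Omega\times X$,
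\begin{align}\label{limit}
\log_{(p,\omega h)}(y,\omega b)=\left(y-p+o(1),\ \omega\left\{A(p,y)b-\bar A(p,y)h+o(1)\right\}\right).
\end{align}
Fix $\nu$, and then $\omega$, so small that both errors are at most $1/(2n^2)$. This also proves (i).

\medskip
{\em Step 3: The gradients.}
Write $x_t=(p_t,\omega h_t)$, and identify each $G_t$ with a covector. Call a round {\em new} if its $E$-component is at distance more than $1/n$ from those of all earlier new rounds. In the $k$th new round, denote $p_t$ by $p^k$. Let $\sigma_k$ be the sign of the $k$th $E$-coordinate of $p^k$, let $\varepsilon_k:=\sgn h_t$, and choose
\begin{align*}
G_t:=\sigma_k\,dp_k+\sqrt K\,\varepsilon_k\,dz/\omega.
\end{align*}
In any other round, pick an earlier $p^k$ whose $E$-component is within $1/n$ of the current one, and choose $G_t:=\sigma_k\,dp_k$. After the $K$th new round, choose $G_t:=0$.

Let $L_k$ be the number of rounds that use $dp_k$, with $L_k:=0$ for unused indices. Then
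\begin{align*}
\sum_jD_j\Big(\sum_tG_{t,j}^2\Big)^{1/2}\leq2K^{-1/2}\sum_k\sqrt{L_k}+K\leq3\sqrt n.
\end{align*}
In each round using $dp_k$, we have $\sigma_kp_{t,k}\geq-1/n$. In each new round, $\varepsilon_k\bar Ah_t\geq0$. Hence \eqref{limit} gives, for $y\in X_0$ and $|b|\leq1$,
\begin{align*}
\sum_{t=1}^n\langle-G_t,\log_{x_t}(y,\omega b)\rangle\geq-2-\sum_kL_k\sigma_ky_k-b\sqrt K\sum_k\varepsilon_kA(p^k,y),
\end{align*}
where $k$ runs over the new rounds and $y_k$ is the $k$th $E$-coordinate of $y$.

If there are fewer than $K$ new rounds, then $\sum_kL_k=n$. Take $b=0$ and $y_k=-\sigma_kK^{-1/2}$, with all other coordinates zero. The right-hand side is then $n^{3/4}-2$.

If there are $K$ new rounds, take $y=e_\alpha$ from \eqref{shatter} and the appropriate $b=\pm1$. The right-hand side is then at least $c_0K^{3/2}-2=c_0n^{3/4}-2$.

This proves (ii) with $c:=\min\{1,c_0\}$.

\end{document}
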